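# Linear quadratic control with Koopman operator learning: the Nyström feedback can converge to a coin flip

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many Nyström landmarks the kernel Koopman regulator of Caldarelli et al. needs as its regularization $\gamma$ vanishes. We consider a single input, shared input and output landmarks, and the limit of a long stationary training trajectory with a spectral gap. We show that the feedback law is asymptotically a fixed function plus an offset, set by the ratio of two vanishing model errors. Our main result concerns a stable scalar affine plant with Gaussian excitation, any Matérn kernel of half-integer order $\nu$, and $m\to\infty$ uniformly sampled landmarks. If $\gamma m\ge\log m$, the Nyström feedback converges to the optimal regulator of the plant, as the exact-kernel feedback does. If $\gamma m(\log m)^{\nu+1}\to0$, the model still converges, but the feedback converges in law to a fair coin flip between two wrong regulators. One of them is worse than applying no input, and the excess cost grows at least linearly in $m$. A rank-one correction of the model restores convergence.

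## 1 Introduction

The Koopman approach to control lifts the state to a space of functions, fits a linear model there, and applies linear design tools to that model [2]. Caldarelli et al. [1] combine a kernel lifting with the linear quadratic regulator (LQR), and compress the model using $m$ Nyström landmarks. For a fixed regularization $\gamma$, they bound the model error by $O(\gamma^{-1}m^{-1/2})$ and the excess cost by $O(m^{-1})$, up to logarithms.

The second bound has constants that depend on the learned model, and the first is small only for $m\gg\gamma^{-2}$. Yet the simulations in [1] use $\gamma\le10^{-6}$, and their controllers use at most a hundred landmarks. This suggests that a guarantee might hold uniformly in $\gamma$, at least for simple plants. It would match the situation in regression, where subsampling itself acts as a regularizer [3].

In this paper, we show that no such guarantee holds, and we determine the number of landmarks needed on a fixed plant up to logarithms. The obstruction is the constant function. It is an uncontrollable Koopman eigenfunction with eigenvalue one, and a kernel model only approximates it. The learned model therefore has a slow mode, which decays at a small rate $\delta$ and is coupled to the input with a small strength $\epsilon$. Over an infinite horizon, the LQR uses this spurious coupling to drain the mode. The resulting input depends on $\epsilon/\delta$, which need not converge when both errors vanish.

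The analysis in [1] builds on perturbation bounds for the LQR [4]. These bounds, and their dimension-free counterparts [5], require a model error that is small relative to an inverse power of the Riccati operator's norm. They do not describe our regime, in which that norm diverges. Recent work studies when exact lifted linear models exist and are stabilizable [6, 7], and when their stability carries over to the plant [8]. Tang [9] notes that radial kernels leave no origin in the lifted space, and modifies the kernel. Offsets due to model mismatch can be removed by disturbance estimation [10]. Our example is affine and stable, and its learned model is consistent, so the failure has a different cause. Two ideas are borrowed: the slow–fast splitting of a regulator [12], and the deflation of the constant mode, used for forecasting in [11].

For single-input systems and in the long-trajectory limit, our contributions are the following:

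- under a spectral gap, we compute the asymptotic feedback law as an explicit function of $\epsilon/\delta$ (Theorem 4), and give a correction that removes this dependence (Corollary 5);
- under the same assumption, we show that about $\gamma^{-3/2}$ uniform landmarks reproduce the exact-kernel feedback, and that about $\gamma^{-1}$ do so under a source condition (Theorem 6);
- for a scalar affine plant with Gaussian excitation and half-integer Matérn kernels, we prove that the threshold is $\gamma^{-1}$ up to logarithms, and identify the random limit below it (Theorem 7).

Sections 2 to 4 describe the model and the regulator. Section 5 contains the general analysis, and Section 6 the lower bound. Proofs are given in the appendices.

## 2 Background and notation

We consider a system $x_{t+1}=f(x_t,u_t)$ with $x_t\in\mathbb R^d$ and $u_t\in\mathbb R$, to be regulated towards the origin. The training data form a stationary trajectory. Its inputs are i.i.d., centered, of variance $\sigma^2>0$, and each $u_t$ is independent of $(x_j)_{j\le t}$. The state has law $\rho$, mean $\bar x$ and finite second moments. We write $L^2=L^2(\rho)$, and define $T$, $b$ and $X$ by

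$$
Th(x)=\mathbb E\,h(f(x,u_0)),\qquad \langle b,h\rangle=\sigma^{-2}\,\mathbb E[u_0h(x_1)],\qquad Xh=\int x\,h(x)\,d\rho(x).
$$

Then $\|T\|\le1$, $T\mathbf 1=T^*\mathbf 1=\mathbf 1$ and $\langle b,\mathbf 1\rangle=0$. Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$ and feature map $\psi(x)=k(x,\cdot)$. We denote by $S:\mathcal H\to L^2$ the inclusion.

**Notations.** Unmarked norms and inner products of functions are those of $L^2$. We set $(h\otimes h')p=\langle h',p\rangle h$ and $T_0=T-\mathbf 1\otimes\mathbf 1$. Constants hidden in $\lesssim$ and $\asymp$ do not depend on $\gamma$ or on the landmarks. Convergence in law is denoted by $\Rightarrow$.

## 3 Koopman system identification

### 3.1 Regression problem and corresponding solutions

Let $\Pi$ be the orthogonal projector of $\mathcal H$ onto $\tilde{\mathcal H}=\operatorname{span}\{\psi(\tilde x_j)\}_{j\le m}$. As in the Duffing and cloth simulations of [1], the same landmarks $\tilde x_j$ serve for inputs and outputs. The choice $\Pi=I$ gives the exact-kernel model.

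The method of [1] performs two ridge regressions with parameter $\gamma$. It regresses $\Pi\psi(x_{t+1})$ on $(\Pi\psi(x_t),u_t)$, and the state on its lift. As the trajectory length $n$ tends to infinity, the solutions converge to the model $z_{t+1}=Az_t+Bu_t$, $y_t=Cz_t$, with

$$
A=\Pi S^*T^*U,\qquad B=\theta\,\Pi S^*b,\qquad C=XU, \tag{1}
$$

where $U=S\Pi(\Pi S^*S\Pi+\gamma)^{-1}$ and $\theta=\sigma^2/(\sigma^2+\gamma)$. We work in this limit, where uniformly sampled landmarks are i.i.d. with law $\rho$. Remark 8 returns to finite $n$.

### 3.2 Density representation

Define

$$
\Sigma=US^*,\qquad E=I-\Sigma=\gamma(S\Pi S^*+\gamma)^{-1},\qquad \mathcal E(h,h')=\langle h,Eh'\rangle .
$$

The function $\Sigma h$ is the ridge fit of $h$, and

$$
\mathcal E(h):=\mathcal E(h,h)=\min_{\tilde h\in\operatorname{ran}\Pi}\ \|h-S\tilde h\|^2+\gamma\|\tilde h\|_{\mathcal H}^2 . \tag{2}
$$

Writing $z_t=\Pi S^*p_t$ turns (1) into a system on $L^2$:

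$$
p_{t+1}=T^*\Sigma\,p_t+\theta b\,u_t,\qquad y_t=X\Sigma\,p_t . \tag{3}
$$

If $k(x,x)\le1$, then $0\preceq\Sigma\preceq(1+\gamma)^{-1}I$. Since $A^t=\Pi S^*(T^*\Sigma)^{t-1}T^*U$, both (1) and (3) are exponentially stable.

## 4 Kernels and Koopman LQR

For a fixed $R>0$, the regulator minimizes

$$
\sum_{t\ge0}|Cz_t|^2+Ru_t^2 . \tag{4}
$$

This is the weight $Q=C^*C$ recommended in [1]. The optimal input is $u_t=Kz_t$, and the *feedback law* applied to the plant is $\kappa(x)=K\psi(x)$. In the coordinates (3), the optimal input is $u_t=\langle\kappa,p_t\rangle$.

When the two models are compared, a tilde marks the Nyström quantities and the exact-kernel ones carry no mark. Following [1], we let $\mathcal J$ and $\hat{\mathcal J}$ be the costs (4) of the gains $K$ and $\tilde K$ on the exact-kernel model. We start it from $z_0=\psi(x_0)$ and average over $x_0\sim\rho$.

## 5 Theoretical analysis

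**Layout.** Section 5.1 states the hypotheses, and Section 5.2 isolates the slow mode. Section 5.3 computes the limit of the feedback law. Section 5.4 gives a sufficient number of landmarks.

### 5.1 Hypotheses

**Assumption 1** (Kernel). The kernel is continuous, $k(x,x)\le1$, and $S\mathcal H$ is dense in $L^2$.

**Assumption 2** (Spectral gap). There is an integer $N$ such that $\|T_0^N\|\le1/2$.

Both are in force from now on. We call a sequence of pairs $(\gamma,\Pi)$ *consistent* if $\gamma\to0$ and $\|S(I-\Pi)\|\to0$. By (2) and density, $\Sigma\to I$ strongly along such a sequence. For random landmarks, the results below hold in probability, by passing to almost surely convergent subsequences.

The response of the density to a constant input is

$$
\chi=(I-T_0^*)^{-1}b .
$$

It satisfies $\langle\chi,\mathbf 1\rangle=0$ and $b=(I-T^*)\chi$.

### 5.2 The slow mode of the transition operator

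**Lemma 3** (Slow mode). *Along a consistent sequence, eventually*

$$
T^*\Sigma=\lambda\,w\otimes v+F,\qquad Fw=F^*v=0,\qquad \langle v,w\rangle=\langle v,\mathbf 1\rangle=1 .
$$

*Here $\lambda<1$, $\lambda\to1$ and $v,w\to\mathbf 1$. Moreover, $\|F^t\|\lesssim\vartheta^t$ for a fixed $\vartheta<1$, and $F\to T_0^*$, $F^*\to T_0$ strongly. Define*

$$
\delta=1-\lambda,\qquad \epsilon=-\theta\langle v,b\rangle,\qquad r=\epsilon/\delta,\qquad \eta=\mathcal E(\mathbf 1),\qquad g=Tv .
$$

*Then*

$$
\delta=\mathcal E(g,\mathbf 1)\asymp\eta,\qquad r=\theta\,\frac{\mathcal E(g,\chi)}{\delta}+o(1),\qquad g-\mathbf 1=-(\lambda-T_0\Sigma)^{-1}T_0E\mathbf 1, \tag{5}
$$

*and the last inverse is uniformly bounded. If $T$ is compact, then $\|g-\mathbf 1\|=o(\sqrt\eta)$.*

*Proof.* See Appendix A. ∎

The coordinate $\xi=\langle v,p\rangle$ approximates the total mass of $p$. True dynamics conserve mass, whereas the model obeys $\xi_{t+1}=\xi_t-\delta\xi_t-\epsilon u_t$.

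### 5.3 Convergence analysis of the feedback law

Let $D=X\chi$. In the limit model, a constant input $c$ has the steady-state cost

$$
\ell(c)=|\bar x+Dc|^2+Rc^2=\ell_2\,(c^2-2c_0c+c_1^2),
$$

where $\ell_2=|D|^2+R$, $c_0=-\bar x^{T}D/\ell_2$ and $c_1=|\bar x|/\sqrt{\ell_2}$. The best such input is $c_0$. Define

$$
c(r)=\frac{2c_0+rc_1^2}{1+\sqrt{1+2rc_0+r^2c_1^2}} . \tag{6}
$$

If $\bar x=0$, this function vanishes. Otherwise $|c_0|<c_1$, and (6) is the inverse of the increasing bijection $c\mapsto2(c-c_0)/(c_1^2-c^2)$ from $(-c_1,c_1)$ to $\mathbb R$. In both cases it is uniformly continuous, with $c(0)=c_0$ and $c(\pm\infty)=\pm c_1$.

Finally, let $u=\langle\kappa_0,q\rangle$ be the optimal gain of the stable system $q^+=T_0^*q+bu$, $y=Xq$. Set

$$
M=1-\langle\kappa_0,\chi\rangle,\qquad \kappa_{[c]}=\kappa_0+Mc\,\mathbf 1 .
$$

**Theorem 4** (Limit of the feedback law). *We have $M\neq0$. Along any consistent sequence,*

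$$
\|\kappa-\kappa_{[c(r)]}\|\to0 .
$$

*Proof.* See Appendix B. ∎

The value $c(r)$ minimizes $\ell(c)/(\delta+\epsilon c)$ subject to $\delta+\epsilon c>0$. Thus the regulator minimizes the cost per unit of mass lost, instead of the cost per step. When the training states are centered at the target, so that $\bar x=0$, the distinction disappears.

**Corollary 5** (Deflation). *Let $\mathcal P$ be the spectral projector of $A$ at its eigenvalue closest to one, and replace $B$ by $B-\mathcal PB$ in the LQR problem. Along any consistent sequence, the resulting feedback law converges to $\kappa_{[c_0]}$ in $L^2$.*

*Proof.* Since $A\Pi S^*=\Pi S^*T^*\Sigma$, we have $\mathcal P\Pi S^*=\Pi S^*(w\otimes v)$. The replacement therefore sets $\epsilon=0$ in the system (9) of Appendix B and changes nothing else. The proof of Theorem 4 applies with $r=0$. ∎

### 5.4 Accuracy of the Nyström feedback

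**Theorem 6** (Sufficient number of landmarks). *Let $\gamma\to0$ and $\zeta=\|S(I-\Pi)\|^2/\gamma$, and let $\mathcal E$ be the exact-kernel form. If*

$$
\zeta^2\big(1+\mathcal E(\chi)/\gamma\big)\to0,
$$

*then $\|\tilde\kappa-\kappa\|\to0$. For $m\ge2$ uniform landmarks, this holds in probability if $\gamma^{3/2}m\ge\log m$. It also holds in probability if $\chi\in S\mathcal H$ and $\gamma m/\log m\to\infty$.*

*Proof.* See Appendix C. ∎

## 6 A lower bound on affine dynamics

Fix $|a|<1$ and $\bar x>0$, and consider the plant

$$
x_{t+1}=ax_t+(1-a)\bar x+u_t, \tag{7}
$$

trained with inputs $u_t\sim\mathcal N(0,1-a^2)$. It is stable and carries a constant load, which holds it at $\bar x$ when no input is applied.

Here $\rho=\mathcal N(\bar x,1)$. The operator $T$ is diagonal in the Hermite basis, with eigenvalues $a^j$, so it is Hilbert–Schmidt and Assumption 2 holds. We have $b=x-\bar x$, $D=1/(1-a)$ and $\chi=Db$. Let $k_*$ be the LQR gain of $x^+=ax+u$ with weights $(1,R)$. Then $\kappa_0=k_*b$, and

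$$
\kappa_{[c]}(x)=c+k_*(x-\bar x-Dc).
$$

On the plant, this law drives the state to $\bar x+Dc$ and has average cost $\ell(c)$. The optimal regulator is $\kappa_{[c_0]}$. With $\beta=(1+R(1-a)^2)^{-1/2}\in(0,1)$, we have

$$
\ell(0)=\bar x^2,\qquad \ell(c_0)=\bar x^2(1-\beta^2),\qquad \ell(\pm c_1)=2\bar x^2(1\pm\beta). \tag{8}
$$

**Theorem 7** (Threshold and limit law). *Consider (7) with a unit-variance Matérn kernel of order $\nu\in\{1/2,3/2,\dots\}$ and any fixed lengthscale. Let $\gamma\to0$, and draw $m\to\infty$ landmarks independently from $\rho$.*

1. *The exact-kernel feedback converges to $\kappa_{[c_0]}$ in $L^2$. The three operators of the Nyström model (3) converge in norm, in probability, to $T$, $b$ and $X$.*
2. *If $\gamma m\ge\log m$, then $\tilde\kappa\to\kappa_{[c_0]}$ in $L^2$ and $\hat{\mathcal J}/\mathcal J\to1$, in probability.*
3. *If $\gamma m(\log m)^{\nu+1}\to0$, then*
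$$
\big(\tilde\kappa,\ \hat{\mathcal J}/\mathcal J\big)\ \Rightarrow\ \Big(\kappa_{[\omega c_1]},\ \frac{2}{1-\omega\beta}\Big)\quad\text{in }L^2\times\mathbb R,
$$
*where $\omega=\pm1$ with probability $1/2$ each. With probability tending to one,*
$$
\hat{\mathcal J}-\mathcal J\ \gtrsim\ \frac{1}{\gamma\sqrt{\log(1/\gamma)}}\ \gtrsim\ m .
$$

*Proof.* See Appendix D. ∎

For $\omega=1$, the limit regulator pushes the state away from the target, to $(1+\beta)\bar x$, at more than twice the cost of doing nothing. For $a=0.9$ and $R=1$, the two limiting cost ratios are about $1.002$ and $403$. The coin is decided by the most extreme landmarks on each side of the data. The proof gives $|r|\gtrsim\sqrt{\log m}$ in probability, so the limit may be approached slowly.

**Remark 8** (Finite data and the hypotheses of [1]). Fix $m$ and $\gamma$ and let $n\to\infty$. The empirical covariance operators converge in norm by the ergodic theorem, and landmarks drawn from the trajectory converge in law to an i.i.d. sample. Gains and costs are continuous at stable models. Hence the conclusions of Theorem 7 on feedback laws and costs hold for the finite-data method, provided that $n$ grows fast enough with $m$ and $1/\gamma$. We do not quantify this growth.

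The theorems of [1] use one weight $Q$ for both models and assume $\sigma_{\min}(P)\ge1$ for the Riccati operator $P$. The example can be put in this form when $\log(1/\gamma)\lesssim\log m$. Using the exact $C$ in the Nyström problem changes its output map to $C\Pi S^*$. By (2), (15) and Lemma 9,

$$
\|C(I-\Pi)S^*\|^2=O_P\big(m^{-1}\log^{3/2}(1/\gamma)\big).
$$

So this map still converges to $X$, which is all that Theorem 4 uses. By continuity, we may then add a sufficiently small multiple of $I$ to $Q$. Rescaling $(Q,R)$ gives $\sigma_{\min}(P)\ge1$ without changing gains or cost ratios. There is no contradiction with [1], whose constants and smallness conditions depend on $\gamma$.

## 7 Conclusions

We have shown that the offset of a kernel Koopman regulator is governed by the ratio of two model errors. On a scalar affine plant, this makes about $1/\gamma$ uniform landmarks necessary and sufficient, so the excess-cost bound of [1] cannot be made uniform in $\gamma$. Deflating one mode removes the requirement. The lower bound concerns uniform sampling, shared landmarks and half-integer Matérn kernels. The Gaussian kernel and the sharp logarithmic factor remain open.

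## Appendix A. Proof of Lemma 3

**Uniform stability.** Let $p_{t+1}=T_0^*\Sigma p_t$ with $\|p_0\|=1$. Since $0\preceq\Sigma\preceq I$ and $\|T_0\|\le1$,

$$
\|Ep_t\|^2\le\|p_t\|^2-\|\Sigma p_t\|^2\le\|p_t\|^2-\|p_{t+1}\|^2 .
$$

Writing $p_{t+1}=T_0^*p_t-T_0^*Ep_t$ and using Assumption 2, we get

$$
\|p_N\|\le\tfrac12+\sqrt{N(1-\|p_N\|^2)} .
$$

Hence $\|p_N\|^2\le1-1/(16N)$. The powers of $T_0^*\Sigma$ thus decay geometrically, uniformly in $\Sigma$. The same argument applies to $T_0\Sigma$.

**Decomposition.** The operator $\mathcal A=\mathbf 1\otimes\mathbf 1+T_0^*\Sigma(I-\mathbf 1\otimes\mathbf 1)$ is block diagonal, and $\|T^*\Sigma-\mathcal A\|\le2\|E\mathbf 1\|\to0$. There is $\vartheta<1$ such that the resolvent of $\mathcal A$ is uniformly bounded on $\{|z|\ge\vartheta\}$, outside any fixed neighborhood of $1$. Riesz projections then give the decomposition, with

$$
\|F-T_0^*\Sigma(I-\mathbf 1\otimes\mathbf 1)\|\to0 .
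$$

This implies the two strong limits. Also $\lambda<1$, because $\|\Sigma\|<1$.

**Identities.** We have $\Sigma g=\lambda v$, that is, $Eg=g-\lambda v$. Pairing with $\mathbf 1$ gives $\delta=\mathcal E(g,\mathbf 1)$. Next,

$$
\langle v,b\rangle=\langle v-g,\chi\rangle=\delta\langle v,\chi\rangle-\mathcal E(g,\chi).
$$

Since $\langle v,\chi\rangle\to0$, this gives the formula for $r$. Applying $T_0$ to $\Sigma g=\lambda v$, with $T_0v=g-\mathbf 1$ and $T_0\mathbf 1=0$, gives the last identity in (5).

**Estimates.** That identity yields $\|g-\mathbf 1\|\lesssim\|T_0E^{1/2}\|\sqrt\eta$, and hence $\delta\lesssim\eta$. If $T$ is compact, then $\|T_0E^{1/2}\|\to0$, because $E^{1/2}\to0$ strongly.

Conversely,

$$
\lambda^2\|v\|^2=\|\Sigma g\|^2\le\|g\|^2-\mathcal E(g)\le\|v\|^2-\mathcal E(g),
$$

so $\mathcal E(g)\lesssim\delta$. From $(I-T_0)(v-\mathbf 1)=\delta v-Eg$ we obtain $\|g-\mathbf 1\|\le\|v-\mathbf 1\|\lesssim\sqrt\delta$. Thus $\sqrt\eta\le\mathcal E(g)^{1/2}+\|g-\mathbf 1\|\lesssim\sqrt\delta$. ∎

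## Appendix B. Proof of Theorem 4

In the coordinates $\xi=\langle v,p\rangle$ and $q=p-\xi w$, the system (3) reads

$$
\xi^+=\lambda\xi-\epsilon u,\qquad q^+=Fq+b'u,\qquad y=\xi y_0+Yq, \tag{9}
$$

with $b'=\theta b+\epsilon w$, $Y=X\Sigma$ and $y_0=Yw$. We have $\epsilon\to0$, $b'\to b$, $Y\to X$ and $y_0\to\bar x$.

Regard (9) as a system on $\mathbb R\times L^2$. Write its optimal cost as

$$
V(\xi,q)=P_0\xi^2+2\xi\langle P_1,q\rangle+\langle q,P_2q\rangle,
$$

and its optimal input as $k_\xi\xi+\langle\kappa',q\rangle$. With $W=R+V(-\epsilon,b')\ge R$, the Bellman equation gives, for all $(\xi,q,u)$,

$$
|y|^2+Ru^2+V(\xi^+,q^+)-V(\xi,q)=W\big(u-k_\xi\xi-\langle\kappa',q\rangle\big)^2 . \tag{10}
$$

**Step 1: a priori bounds.** Comparing coefficients in (10),

$$
\begin{aligned}
|y_0|^2-(1-\lambda^2)P_0&=Wk_\xi^2, & Y^*Y+F^*P_2F-P_2&=W\kappa'\otimes\kappa',\\
Y^*y_0-(I-\lambda F^*)P_1&=Wk_\xi\kappa', & \lambda(\epsilon P_0-\langle P_1,b'\rangle)&=Wk_\xi .
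\end{aligned}
$$

The zero input shows that $P_2\succeq0$ is bounded, and $P_0\ge0$. The first row then bounds $\delta P_0$, $\sqrt W k_\xi$ and $\sqrt W\kappa'$. The third equation bounds $P_1$, and the fourth gives $|\epsilon P_0|\lesssim1+\sqrt W$. By the definition of $W$, we get $W\lesssim1+|\epsilon|\sqrt W$. Hence $W$ and $\epsilon P_0$ are bounded.

**Step 2: the fast gain.** Let $P_f$ and $\kappa_f$ be the optimal cost operator and gain of the system $q^+=Fq+b'u$, $y=Yq$. Setting $\xi=0$ in (10) and using Step 1,

$$
|Yq|^2+Ru^2+\langle q^+,P_2q^+\rangle-\langle q,P_2q\rangle=W(u-\langle\kappa',q\rangle)^2+O(|\epsilon|)(\|q\|^2+u^2). \tag{11}
$$

By the uniform stability of $F$, every trajectory satisfies

$$
\sum_{t<j}\|q_t\|^2\lesssim\|q_0\|^2+\sum_{t<j}u_t^2 .
$$

Sum (11) over $t<j$ along the input $u_t=\langle\kappa',q_t\rangle$. For small $\epsilon$, this gives $\sum u_t^2\lesssim\|q_0\|^2$, and then $P_f\preceq P_2+O(|\epsilon|)I$. Summing (11) along the optimal input of the fast system gives instead

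$$
\langle q_0,P_fq_0\rangle\ge\langle q_0,P_2q_0\rangle+R\langle\kappa_f-\kappa',q_0\rangle^2-O(|\epsilon|)\|q_0\|^2 .
$$

Therefore $\|\kappa_f-\kappa'\|^2\lesssim|\epsilon|$.

That optimal input is $-(R+\mathcal G^*\mathcal G)^{-1}\mathcal G^*\mathcal Oq_0$, where $\mathcal Oq=(YF^tq)_{t\ge0}$ and $\mathcal G$ is the convolution with $(YF^{t-1}b')_{t\ge1}$ on square-summable sequences. For each $t$, the finite-rank operator $YF^t$ converges in norm to $XT_0^{*t}$, with a uniform geometric bound. So $\mathcal O$ and $\mathcal G$ converge in norm, and $\kappa'\to\kappa_0$.

**Step 3: the offset.** Take any subsequence along which

$$
(W,\ k_\xi,\ 2\delta P_0,\ 2\epsilon P_0)\to(W_*,\ k_\infty,\ \mu_0,\ \mu_1).
$$

For $c\in\mathbb R$, insert $\xi=1$, $u=c$ and $q=c(I-F)^{-1}b'$ in (10). Then $q^+=q\to c\chi$ and $\xi^+=1-\delta-\epsilon c$. In the limit,

$$
\ell(c)-\mu_0-\mu_1c=W_*(Mc-k_\infty)^2\qquad\text{for all }c .
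$$

Thus $W_*M^2=\ell_2>0$, so $M\ne0$. With $c_*=k_\infty/M$, the remaining coefficients give

$$
\mu_0=\ell_2(c_1^2-c_*^2),\qquad \mu_1=2\ell_2(c_*-c_0).
$$

Since $\mu_0\ge0$, we have $|c_*|\le c_1$. If $\bar x=0$, then $c_*=0=c(r)$. Otherwise $(\mu_0,\mu_1)\ne(0,0)$, so $r\to\mu_1/\mu_0\in[-\infty,\infty]$ and $c(r)\to c_*$.

Finally, $\kappa=\kappa'+(k_\xi-\langle\kappa',w\rangle)v$, and $\langle\kappa_0,\mathbf 1\rangle=0$ because $T_0^*\mathbf 1=0$. Hence $\kappa\to\kappa_{[c_*]}$ along the subsequence. Every subsequence has a further subsequence of this kind, which proves the theorem. ∎

## Appendix C. Proof of Theorem 6

Since $0\preceq S(I-\Pi)S^*\preceq\zeta\gamma I$, we have $E\preceq\tilde E\preceq(1+\zeta)E$. Therefore

$$
|\tilde{\mathcal E}(h,h')-\mathcal E(h,h')|\le\zeta\sqrt{\mathcal E(h)\mathcal E(h')} . \tag{12}
$$

In particular, $\tilde\eta\asymp\eta$, $|\tilde\lambda-\lambda|\lesssim\eta$, $\|\tilde\Sigma-\Sigma\|\le\zeta$ and $\|(\tilde E-E)\mathbf 1\|\le\zeta\sqrt\eta$. The last formula in (5) and the resolvent identity give $\|\tilde g-g\|\lesssim(\zeta+\eta)\sqrt\eta$. Using $\mathcal E(g)\lesssim\eta$ and (12), we obtain

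$$
|\tilde{\mathcal E}(\tilde g,h)-\mathcal E(g,h)|\lesssim(\zeta+\eta)\sqrt{\eta\,\mathcal E(h)} .
$$

Apply this with $h=\mathbf 1$ and $h=\chi$. Since $\delta\asymp\tilde\delta\asymp\eta$ and $|\mathcal E(g,\chi)|\lesssim\sqrt{\eta\,\mathcal E(\chi)}$, (5) yields

$$
|\tilde r-r|\lesssim(\zeta+\eta)\sqrt{\mathcal E(\chi)/\eta}+o(1).
$$

The right-hand side tends to zero, because $\gamma/(1+\gamma)\le\eta\to0$. Theorem 4 and the uniform continuity of (6) prove the first claim.

For a bounded kernel and i.i.d. landmarks, $\|S(I-\Pi)\|^2=O_P(m^{-1}\log m)$; see [3, Lemma 6] and [1, Lemma 11]. The other claims follow, since $\mathcal E(\chi)\to0$ always, and $\mathcal E(\chi)\lesssim\gamma$ when $\chi\in S\mathcal H$. ∎

## Appendix D. Proof of Theorem 7

Let $s=\nu+1/2\in\mathbb N$. For some $\alpha>0$, the kernel is a multiple of the Green function $k_0(x-y)$ of

$$
\mathcal L=(\alpha^2-\partial^2)^s .
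$$

The norm $\|h\|_{\mathcal H}^2$ is a multiple of $\int|(\alpha+\partial)^sh|^2dx$, which is equivalent to the squared $H^s(\mathbb R)$ norm.

### D.1 Error induced by the Nyström approximation

In this subsection we translate the state so that $\rho=\mathcal N(0,1)$, with density $\phi$. We order the landmarks as $\tilde x_1>\dots>\tilde x_m$. The $j$-th gap between them has length $\Delta_j$ and mass $\rho_j$. Define $\tau>0$ by $m\phi(\tau)=\tau$, so that $\tau\sim\sqrt{2\log m}$.

**Lemma 9** (Spacings). *We have $\sum_j\Delta_j^{2s+1}=O_P(\tau^{-2s-1})$ and $\|S(I-\Pi)\|^2=O_P(1/m)$.*

*Proof.* Let $H(x)=-\log\rho((x,\infty))$, so that $H'(x)\ge x$. By Rényi's representation, $H(\tilde x_j)-H(\tilde x_{j+1})=\mathsf e_j/j$ with i.i.d. standard exponential variables $\mathsf e_j$. A gap contained in $[\tau/2,\infty)$ therefore has $\Delta_j\le2\mathsf e_j/(j\tau)$. Also $\mathbb E\rho_j^4\le24/m^4$. Summing over these gaps,

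$$
\mathbb E\sum\Delta_j^{2s+1}\lesssim\tau^{-2s-1},\qquad \mathbb E\sum\rho_j^2\Delta_j^2\lesssim m^{-2} .
$$

The left tail is symmetric.

With probability tending to one, all gaps have mass at most $2m^{-1}\log m$. For large $m$, we have $\phi\ge m^{-1/3}$ on $|x|\le\tau/2+1$, so the remaining gaps have length at most $m^{-1/2}$. This proves the first claim, and shows that $\max_j\rho_j\Delta_j=O_P(1/m)$.

Now let $e\in\ker\Pi$, so that $e$ vanishes at the landmarks. On the $j$-th gap, $e^2\le\Delta_j\int_{\rm gap}(e')^2$. The complement of $[\tilde x_m,\tilde x_1]$ has mass $O_P(1/m)$, and $|e|\le\|e\|_{\mathcal H}$ there. The second claim follows. ∎

**Lemma 10** (Limit law of the error). *Let $h_\pm=(1\pm x/\tau)/2$ and $\varsigma=(\alpha/\tau)^{2s}/m$. If $\gamma m\tau^{2s+1}\to0$, then*

$$
\varsigma^{-1}\big(\tilde{\mathcal E}(h_+),\tilde{\mathcal E}(h_-)\big)\Rightarrow(Z,Z'),
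$$

*where $Z$ and $Z'$ are finite, independent, identically distributed, and have no atoms.*

*Proof.* Let $h=h_+$. As $h$ is affine, $h=\alpha^{2s}k_0*h$. Split this convolution over $(-\infty,\tilde x_m)$, $[\tilde x_m,\tilde x_1]$ and $(\tilde x_1,\infty)$, which gives $h=h^L+h^B+h^R$. Since $\tilde{\mathcal E}^{1/2}$ is a norm, it is enough to show that the first two terms are negligible and to find the limit for $h^R$.

**Step 1: the bulk.** With probability tending to one, $|h|\le2$ on $[\tilde x_m,\tilde x_1]$, and then $\|h^B\|_{\mathcal H}^2\lesssim\tau$. Let $e=(I-\Pi)h^B$. We use the doubling argument of [13].

Partition $[\tilde x_m,\tilde x_1]$ into blocks $\mathcal I$ of between $s$ and $2s$ gaps. By Rolle's theorem, $\sup_{\mathcal I}|e|\le|\mathcal I|^{s-1/2}\|e^{(s)}\|_{L^2(\mathcal I,dx)}$. Hence

$$
\|e\|_{\mathcal H}^2=\langle e,h^B\rangle_{\mathcal H}\lesssim\int_{\tilde x_m}^{\tilde x_1}|e|\,dx\lesssim\Big(\sum_j\Delta_j^{2s+1}\Big)^{1/2}\|e\|_{\mathcal H} .
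$$

Taking $\tilde h=\Pi h^B$ in (2) and using Lemma 9, we get

$$
\tilde{\mathcal E}(h^B)=O_P\big(\tau^{-2s-1}/m+\gamma\tau\big)=o_P(\varsigma).
$$

**Step 2: rescaling the tail.** Put $t=\tau(x-\tau)$, so that $m\,d\rho=e^{-t-t^2/(2\tau^2)}dt$. The rescaled landmarks $t_1>t_2>\cdots$ converge in law to a Poisson process of intensity $e^{-t}dt$. They do so jointly with the left tail, whose limit is an independent copy [15]. By Skorokhod's representation, we may assume that these limits hold almost surely.

Both $h-h^R$ and the elements of $\tilde{\mathcal H}$ are annihilated by $(\alpha+\partial)^s$ on $(\tilde x_1,\infty)$. So any residual $e=h^R-\tilde h$, with $\tilde h\in\tilde{\mathcal H}$, satisfies

$$
\mathcal Le=\alpha^{2s}h\,\mathbf 1_{x>\tilde x_1}+\sum_j\mathsf c_j\delta_{\tilde x_j},\qquad (\alpha+\partial)^se=(\alpha+\partial)^sh\ \text{ on }(\tilde x_1,\infty), \tag{13}
$$

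for some coefficients $\mathsf c_j$. Conversely, a solution of (13) that vanishes near $-\infty$ is a residual. Indeed, $h^R-e$ is then bounded, and $\mathcal L$ maps it to a combination of Dirac masses at the landmarks.

Set $\varphi(t)=(\tau/\alpha)^se(\tau+t/\tau)$. Then

$$
\|e\|^2=\varsigma\int\varphi^2e^{-t-t^2/(2\tau^2)}dt .
$$

The second condition in (13) becomes

$$
(\partial_t+\alpha/\tau)^s\varphi=1+\frac{t}{2\tau^2}+\frac{s}{2\alpha\tau}\qquad\text{on }(t_1,\infty). \tag{14}
$$

For fixed $J$, the rescaled solutions of (13) on $(t_{J+1},\infty)$ are

$$
\varphi=\varphi_m+\sum_{i<s}\mathsf a_it^ie^{-\alpha t/\tau}+\sum_{j\le J}\mathsf c_j\Gamma_m(t_j-t).
$$

Here $\Gamma_m$ is a multiple of the causal fundamental solution of $(\partial_t^2-\alpha^2/\tau^2)^s$, normalized so that $\Gamma_m(z)\to z_+^{2s-1}$. The function $\varphi_m$ solves (14) with zero initial data at $t_1$. It is continued to the left as a $C^{2s-1}$ solution of $(\partial_t^2-\alpha^2/\tau^2)^s\varphi_m=0$.

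By continuous dependence for linear differential equations, these functions converge locally uniformly, as do their derivatives away from the knots. On $(t_{J+1},\infty)$ they are bounded by a fixed polynomial. The limit family is

$$
\mathcal W_J=\Big\{\frac{t^s}{s!}+\mathsf P(t)+\sum_{j\le J}\mathsf c_j(t_j-t)_+^{2s-1}:\ \deg\mathsf P<s\Big\}.
$$

Let $Z_J^-$ be the minimum of $\int_{t_{J+1}}^\infty\varphi^2e^{-t}dt$ over $\mathcal W_J$. For $J\ge2s$, let $Z_J^+$ be the same minimum under the constraint that $\varphi=0$ to the left of $t_J$. The limiting basis functions are linearly independent, so the convergence of their Gram matrices gives

$$
\liminf\varsigma^{-1}\tilde{\mathcal E}(h^R)\ge Z_J^- .
$$

The constraint consists of $2s$ linear equations. They have full rank, because the polynomials $(t_j-t)^{2s-1}$, $j\le2s$, span all polynomials of degree less than $2s$. So the minimizer for $Z_J^+$ is a limit of rescaled residuals with bounded coefficients that vanish to the left of $t_J$.

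For these residuals, $e$ and its first $s$ derivatives are bounded on $[\tilde x_J,\tilde x_1]$. The function $h^R$ and its first $s$ derivatives are bounded and decay exponentially to the left of $\tilde x_1$. To the right of $\tilde x_1$ we have $(\alpha+\partial)^s\tilde h=0$. Hence $\|\tilde h\|_{\mathcal H}=O(1)$. Since $\gamma=o(\varsigma)$,

$$
\limsup\varsigma^{-1}\tilde{\mathcal E}(h^R)\le Z_J^+ .
$$

By reflection, $h^L$ leads to the same problem with $h_-$ in place of $h_+$. The right-hand side of (14) then tends to zero, and the same upper bound gives $\tilde{\mathcal E}(h^L)=o_P(\varsigma)$.

**Step 3: the two bounds agree.** Let $\mathcal W$ be the set of splines on $\mathbb R$ of degree $2s-1$, with simple knots $t_j$, such that $\varphi^{(s)}=1$ on $(t_1,\infty)$. Define

$$
Z=\inf_{\varphi\in\mathcal W}\int_{\mathbb R}\varphi^2e^{-t}dt .
$$

Clearly $Z_J^-\le Z\le Z_J^+<\infty$. On each half-line $(t_j,\infty)$, the minimizers for $Z_J^-$, $J\ge j$, form a bounded set in a finite-dimensional space. A diagonal argument gives $Z_J^-\to Z$, and shows that the infimum is attained at some $\varphi$.

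On $(-\infty,t_{2s})$, expand $\varphi=\sum_i\mathsf b_iB_i$ in B-splines with supports $[t_{i+2s},t_i]$. For $i\ge2s$, de Boor's local stability bound [14] states that

$$
\|\mathsf b_iB_i\|_{L^2(dt)}\le C_s\|\varphi\|_{L^2(\operatorname{supp}B_i,\,dt)},
$$

with $C_s$ independent of the knots. For large $j$, the spline $\varphi-\sum_{i\ge j}\mathsf b_iB_i$ equals $\varphi$ to the right of $t_j$ and vanishes to the left of $t_{j+2s-1}$. Almost surely $t_{j-2s}-t_{j+2s}\to0$, so the weight $e^{-t}$ is nearly constant on the supports involved. The cost of the transition region is therefore at most a constant times $\int_{-\infty}^{t_{j-2s}}\varphi^2e^{-t}dt$, which tends to zero. Thus $Z_J^+\to Z$.

It follows that $\varsigma^{-1}\tilde{\mathcal E}(h_+)\to Z$ in probability. Symmetrically, $\varsigma^{-1}\tilde{\mathcal E}(h_-)\to Z'$, where $Z'$ is built from the left tail.

**Step 4: absence of atoms.** Condition on $(t_j)_{j\ge2}$. Then $t_1-t_2$ has an exponential law. For a polynomial $\mathsf p$ of degree less than $2s$, let $\Psi(\mathsf p)$ be the infimum of $\int_{-\infty}^{t_2}\varphi^2e^{-t}dt$ over its spline continuations to the left of $t_2$. This is a finite nonnegative quadratic form that does not depend on $t_1$. We have

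$$
Z=\min_{\mathsf P,\mathsf c}\ \Big\{\Psi(\mathsf p)+\int_{t_2}^{t_1}\mathsf p^2e^{-t}dt+\int_{t_1}^\infty\Big(\frac{t^s}{s!}+\mathsf P\Big)^2e^{-t}dt\Big\},\qquad \mathsf p=\frac{t^s}{s!}+\mathsf P+\mathsf c\,(t_1-t)^{2s-1}.
$$

The objective is quadratic in $(\mathsf P,\mathsf c)$. Its Hessian is positive definite, and its coefficients are analytic in $t_1>t_2$. So $Z$ is an analytic function of $t_1$, and the last integral shows that it is positive.

Now choose $\mathsf c=O(t_1^{1-s})$ to cancel the coefficient of $t^s$ in $\mathsf p$, and $\mathsf P$ to cancel those of lower degree. The remaining coefficients of $\mathsf p$ are $O(1/t_1)$, and those of $\mathsf P$ grow at most polynomially. Hence $Z\to0$ as $t_1\to\infty$. The function $Z(t_1)$ is thus not constant, so its level sets are countable and $Z$ has no atoms. ∎

### D.2 The LQR objective

We return to the coordinates of (7). In this subsection, all model quantities refer to the exact kernel.

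The reflection about $\bar x$ commutes with $T$ and $\Sigma$. The simple eigenvector $v$ is therefore even, while $b$ is odd. Hence $\langle v,b\rangle=0$ and $r=0$.

In (2), multiply by a smooth cutoff that equals one on $|x-\bar x|\le2\sqrt{\log(1/\gamma)}$ and has transitions of unit width. This gives, for any fixed affine function $h$,

$$
\delta\asymp\mathcal E(\mathbf 1)\lesssim\gamma\log^{1/2}(1/\gamma),\qquad \mathcal E(h)\lesssim\gamma\log^{3/2}(1/\gamma). \tag{15}
$$

**Lemma 11** (Cost of a convergent gain). *Let $\gamma\to0$, and let $\hat K$ be gains whose feedback laws $\hat\kappa$ converge to $\kappa_{[c]}$ in $L^2$. Then their averaged cost on the exact-kernel model is $(\ell(c)+o(1))/(2\delta)$.*

*Proof.* The cost at time zero is bounded on average. For $t\ge1$, we have $z_t=S^*p_t$, where

$$
p_1=TU\psi(x_0)+\theta\hat\kappa(x_0)b,\qquad p_{t+1}=\mathcal A_{\rm cl}\,p_t,\qquad \mathcal A_{\rm cl}=T\Sigma+\theta\,b\otimes\hat\kappa .
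$$

Since $\langle h,U\psi(x_0)\rangle=(\Sigma h)(x_0)$, we get $\mathbb E\|TU\psi(x_0)\|^2\le\|T\|_{\rm HS}^2$ and $\langle v,p_1\rangle=\lambda v(x_0)$.

The operator $\mathcal A_{\rm cl}$ converges in norm to $T+b\otimes\kappa_{[c]}$, which is triangular in the Hermite basis. This limit has the simple eigenvalue $1$, with eigenvector $\mathbf 1+c\chi$. The rest of its spectrum consists of $a+k_*$, the powers $a^j$ for $j\ge2$, and $0$, all inside the unit disk. Moreover, $\mathcal A_{\rm cl}^*v=\lambda v$, because $\langle v,b\rangle=0$. Therefore, for some fixed $\vartheta'<1$,

$$
\mathcal A_{\rm cl}^t=\lambda^t\,w'\otimes v+O(\vartheta'^{\,t}),\qquad w'\to\mathbf 1+c\chi .
$$

The stage cost at $w'$ is $|X\Sigma w'|^2+R\langle\hat\kappa,w'\rangle^2\to\ell(c)$. Summing over $t$ and averaging over $x_0$ gives

$$
\frac{\lambda^2\|v\|^2(\ell(c)+o(1))}{1-\lambda^2}+O(1),
$$

which is the claim. ∎

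### D.3 Conclusion of the proof

*Part 1.* Since $r=0$, Theorem 4 gives $\kappa\to\kappa_{[c_0]}$. By Lemma 9, the Nyström sequence is consistent in probability. As $T$ is compact and $X$ has finite rank, $T\tilde\Sigma\to T$ and $X\tilde\Sigma\to X$ in norm. Clearly $\theta b\to b$.

*Part 2.* Lemma 9 gives $\zeta=O_P(1/\log m)$. Since eventually $1/\gamma\le m$, (15) gives $\mathcal E(\chi)/\gamma\lesssim\log^{3/2}m$. Theorem 6 applies, and Lemma 11 then yields the limit of the costs.

*Part 3.* As $s+1/2=\nu+1$, the hypothesis is that of Lemma 10. After centering, $\mathbf 1=h_++h_-$ and $b=\tau(h_+-h_-)$. Therefore

$$
\tilde{\mathcal E}(\mathbf 1,b)=\tau\big(\tilde{\mathcal E}(h_+)-\tilde{\mathcal E}(h_-)\big),\qquad \tilde\eta=O_P(\varsigma),\qquad \tilde{\mathcal E}(b)=O_P(\tau^2\varsigma).
$$

By the last claim of Lemma 3, $|\tilde{\mathcal E}(\tilde g-\mathbf 1,b)|=o_P(\tau\varsigma)$. Hence

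$$
(\tau\varsigma)^{-1}\tilde{\mathcal E}(\tilde g,\chi)\Rightarrow D(Z-Z'),\qquad 0<\tilde\delta=O_P(\varsigma).
$$

The variable $Z-Z'$ is symmetric and almost surely nonzero, and $\tau\to\infty$. By (5), $|\tilde r|\to\infty$ in probability, and the sign of $\tilde r$ converges in law to a fair sign $\omega$.

Theorem 4 now gives $\tilde\kappa\Rightarrow\kappa_{[\omega c_1]}$. By Lemma 11 and (8), jointly,

$$
\frac{\hat{\mathcal J}}{\mathcal J}\Rightarrow\frac{\ell(\omega c_1)}{\ell(c_0)}=\frac{2}{1-\omega\beta} .
$$

Both values exceed one, so $\hat{\mathcal J}-\mathcal J\gtrsim1/\delta$ with probability tending to one. The bound (15), together with $\gamma\le1/(m\log m)$ for large $m$, completes the proof. ∎
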